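\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A cascade of phase transitions in the condensed regime of two-layer ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phase diagram of Luo, Xu, Ma and Zhang describes wide two-layer ReLU networks by two initialization exponents $(\gamma,\gamma')$. It has a single condensed regime, for which convergence, rate and implicit regularization were left open. We prove that this regime consists of infinitely many phases. In its lower part, their boundaries are the data-independent lines
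\[
\gamma=\frac{3^j+1}{3^j-1}=2,\ \frac54,\ \frac{14}{13},\ \frac{41}{40},\ \dots
\]
For every data set, crossing one more line guarantees one more escape from a loss plateau. Gradient flow therefore reaches the global minimum in an open part of the condensed regime, with no assumption on the data. Both the lines and the escape times are sharp. We construct data for which, in the $p$-th phase, the loss drops exactly $p$ times, the neurons condense on exactly $4\cdot3^{p-1}$ orientations, and the network converges to an explicit least-squares spline. Finally, for an open set of positive data, we compute the first boundary across the whole condensed regime, balanced initialization included. Beyond it, the network only performs linear regression.
\end{abstract}

\section{Introduction}

A wide neural network (NN) trained on a fixed sample can end at very different functions, depending only on how its initial weights scale with the width $m$. Luo, Xu, Ma and Zhang~\cite{luo} organized this dependence for
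\[
f(x)=\frac1\alpha\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad a_k^0\sim N(0,\beta_1^2),\quad w_k^0\sim N(0,\beta_2^2I_d),\quad \sigma(z)=\max\{z,0\}.
\]
With $\kappa=\beta_1\beta_2/\alpha$ and $\kappa'=\beta_1/\beta_2$, their coordinates are
\begin{equation}\label{eq:coord}
\gamma=\lim_{m\to\infty}-\frac{\log\kappa}{\log m},\qquad \gamma'=\lim_{m\to\infty}-\frac{\log\kappa'}{\log m}.
\end{equation}
If $\gamma<1$ or $\gamma'>\gamma-1$, training is essentially linear and the loss tends to zero. If $\gamma>1$ and $\gamma'<\gamma-1$, experiments show neurons gathering at a few orientations. This is the \emph{condensed regime}. The theorem of~\cite{luo} about it assumes that training succeeds. That paper closes with four questions: is a global minimum always reached, at what rate, by what mechanism do neurons condense, and which function is selected?

We show that the answers change infinitely often inside the regime. There are two obstacles to seeing this. First, the outcome is decided by a vanishing fraction of the neurons. These neurons are always available if the width tends to infinity first, and never available if the initialization tends to zero first, so the new boundaries appear only in the joint limit~\eqref{eq:coord}. Second, a nonsmooth and highly nonlinear flow has to be followed through many time scales, up to $t=\infty$.

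We begin with a scaling argument that predicts the boundaries, and then prove three theorems. Both layers are trained throughout, from the Gaussian initialization above.

\section{Related works}

Maennel et al.~\cite{maennel} found that small initialization aligns neurons with finitely many directions early in training. Boursier and Flammarion~\cite{bf} made this quantitative. Chen et al.~\cite{chen} drew a phase diagram of this initial stage for smooth activations, and~\cite{overview} surveys the subject. Complete trajectories are known for special data such as orthogonal inputs~\cite{bpf,town}, with the initialization tending to zero at fixed width. Williams et al.~\cite{williams} studied how the kinks of a univariate network are attracted to the samples.

In the mean-field scaling, Chizat and Bach~\cite{cb} and Wojtowytsch~\cite{woj} prove that limits of the flow are optimal. They assume a form of convergence, and a regularity that fails for ReLU on a finite sample. Chen et al.~\cite{cvb} obtain a linear rate for linearly independent inputs and fixed output weights. We borrow from~\cite{cb} the idea of trapping neurons above a regular level of their correlation with the residual (Lemma~\ref{lem:trap}). We also use the conservation law of~\cite{du,luo}, and the description of stationary points by activation patterns, as in~\cite{wang}.

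The closest negative result is in~\cite{bf}. For three data points, and a sufficiently small initialization with $|a_k|\ge|w_k|$ for \emph{every} neuron, training ends at the linear regression. Related failures occur with zero initial biases~\cite{hs} and for large noisy samples~\cite{bf2}. Theorem~\ref{thm:first} treats independent Gaussian weights and gives the exact exponent at which this failure begins. To our knowledge, neither the cascade of boundaries nor global convergence for arbitrary data within the condensed regime has been established before.

\section{Rescaling and the normalized model}\label{sec:model}

Fix a sample $S=\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\R$, and let $X$ have rows $x_i^\top$. The normalized model of~\cite{luo} is
\[
f(x)=\kappa\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad a_k^0\sim N(0,1),\quad w_k^0\sim N(0,I_d),
\]
with independent initial weights. Put
\[
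r=(y_i-f(x_i))_{i\le n},\qquad L=\tfrac12|r|^2,\qquad \phi_r(w)=\sum_i r_i\sigma(w\cdot x_i),\qquad \eps=1/\kappa'.
\]
After the time of~\cite{luo} is multiplied by $\kappa\kappa'/n$, gradient flow reads
\begin{equation}\label{eq:flow}
\dot a_k=\eps^2\phi_r(w_k),\qquad \dot w_k=a_kg_k,\qquad g_k\in\partial\phi_r(w_k),
\end{equation}
where $\partial$ is the Clarke subdifferential. A neuron is \emph{dead} if $w_k\cdot x_i\le0$ for all $i$, and \emph{alive} otherwise. For a dead neuron we also allow $g_k=0$. A \emph{solution} is an absolutely continuous curve satisfying~\eqref{eq:flow} almost everywhere.

Solutions need not be unique. Theorem~\ref{thm:all} covers all of them. The other two theorems concern \emph{proper} solutions, defined by two rules.
\begin{enumerate}[(P1)]
\item A dead neuron never moves again.
\item If $d=2$, each neuron spends zero time on repelling kinks. These are the rays where $a_k\phi_r$, as a function of the angle, has negative left and positive right derivative.
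\end{enumerate}

\begin{remark}
Rule (P1) reflects the usual choice $\sigma'(0)=0$; compare~\cite{bf,town}. Proper solutions exist. Take a limit of gradient descent iterates with one-sided gradients as the step tends to zero. When a neuron dies, freeze it and restart. The iterates move away from a repelling kink at a speed bounded below, so the limit leaves such a kink immediately. It is thus on one at only countably many times.
\end{remark}

\section{Phase diagram}

\subsection{Intuitive scaling analysis}

Suppose that $\eps$ is very small. Then $u_k=w_k/|a_k|$ moves at a speed of order one, and neuron $k$ contributes $\pm\mu_k\sigma(u_k\cdot x)$ to the output. We call $\mu_k=\kappa a_k^2$ its \emph{mass}.

Let training reach a plateau at time $t$. Neurons with $|u_k^0|\ll t$ have already condensed, and cannot supply a new orientation. The others have $|a_k^0|\lesssim1/t$. There are about $m/t$ of them, with total mass $m\kappa t^{-3}$. They need time $t^3/(m\kappa)$ to change the output by order one. Successive drops of the loss should therefore occur at times
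\[
T_0=1,\qquad T_{j+1}=\frac{T_j^3}{m\kappa},\qquad\text{so that}\qquad T_j=m^{\nu_j+o(1)},\quad \nu_j=(\gamma-1)\frac{3^j-1}{2}.
\]
The supply of neurons runs out when $T_j\gg m$. This happens for
\[
\gamma>\gamma_j:=\frac{3^j+1}{3^j-1}\qquad(\gamma_0=\infty).
\]

\subsection{Regime identification and separation}

Define the $p$-th phase by
\[
\mathcal P_p=\{(\gamma,\gamma'):\ \gamma_p<\gamma<\gamma_{p-1},\ \gamma'<-\nu_p\}.
\]
Apart from the lines $\gamma=\gamma_p$, these sets cover all points with $\gamma>1$ and $\gamma+\gamma'\le-2$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
Phase & Range of $\gamma$ & Drops of the loss & Time of last drop & Orientations\\
\midrule
$\mathcal P_1$ & $(2,\infty)$ & 1 & $m^{\gamma-1}$ & 4\\
$\mathcal P_2$ & $(5/4,\,2)$ & 2 & $m^{4(\gamma-1)}$ & 12\\
$\mathcal P_3$ & $(14/13,\,5/4)$ & 3 & $m^{13(\gamma-1)}$ & 36\\
$\mathcal P_4$ & $(41/40,\,14/13)$ & 4 & $m^{40(\gamma-1)}$ & 108\\
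\bottomrule
\end{tabular}
\caption{The first phases, for the data of Theorem~\ref{thm:cascade} and $\kappa=m^{-\gamma}$.}\label{tab}
\end{table}

\noindent\textbf{Theorem 1*} (informal). \emph{For any data, the loss drops at least as often and at least as early as the scaling analysis predicts, until it reaches its global minimum.}

\smallskip\noindent\textbf{Theorem 2*} (informal). \emph{There are data for which the prediction is exact, as in Table~\ref{tab}. The learned function is constant on each phase and jumps between phases.}

\smallskip\noindent\textbf{Theorem 3*} (informal). \emph{For an open set of positive data, the line $\gamma=2$ continues as an explicit broken line through the whole condensed regime. Training ends at the linear regression on its right, and does strictly better on its left.}

\section{Theoretical regime characterization}

The sample is fixed, and the limits~\eqref{eq:coord} are assumed to exist. We write w.h.p.\ for ``with probability tending to one as $m\to\infty$''.

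The hyperplanes $w\cdot x_i=0$ divide $\R^d$ into finitely many relatively open \emph{faces}. For a face $F$, let $A_F$ be the $n\times d$ matrix that vanishes on $F^\perp$ and satisfies $A_Fw=(\sigma(w\cdot x_i))_i$ on $F$. Write $P_V$ for the orthogonal projection on $V$, and let
\[
\mathcal R=\{y-P_Vy:\ V\text{ is a sum of ranges of matrices }A_F\}.
\]
This set is finite. The values of $\frac12|\cdot|^2$ on it are the \emph{levels} $\ell_0>\dots>\ell_N$. Here $\ell_0=\frac12|y|^2$, and $\ell_N$ is the least loss of any two-layer ReLU NN.

\begin{theorem}[every data set]\label{thm:all}
Let $S$ be arbitrary, $\gamma>1$ and $\gamma'<0$. There are $c,C>0$, depending only on $S$, such that each of the following holds w.h.p.\ for all solutions.
\begin{enumerate}[(a)]
\item (escape) Let $j<N$, and let $t_0=t_0(m)\ge1$ be deterministic with $t_0=o(\min\{m,\kappa'\})$. If $L(t_0)\le\ell_j+c$, then $L(Ct_0^3/(m\kappa))<\ell_j-c$.
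\item (cascade) If $1\le j\le N$ and $\nu_{j-1}<\min\{1,-\gamma'\}$, then $L(CT_j)<\ell_{j-1}-c$ and $L(\infty)\le\ell_j$.
\item (global convergence) If $N\ge1$ and $\nu_{N-1}<\min\{1,-\gamma'\}$, then $L(\infty)=\ell_N$. If also $\gamma'<-1$, the parameters converge and
\[
L(CT_N+t)-\ell_N\le\ell_0\exp\big(-m^{-\gamma-2-o(1)}\,t\big)\qquad(t\ge0).
\]
\end{enumerate}
\end{theorem}

The region in (c) borders the whole critical half-line $\{\gamma=1,\gamma'<0\}$, and has a corner at the mean-field point $(1,0)$.

\begin{theorem}[every line is a phase boundary]\label{thm:cascade}
For each $J\ge1$ there are a sample of $4\cdot3^J$ points in $\R^2\times\R$ with $\ell_N=0$, and nested sets of rays $\mathcal O_1\subset\dots\subset\mathcal O_J$ with $|\mathcal O_j|=4\cdot3^{j-1}$, with the following properties. Let $f_j$ be the least-squares fit among NNs whose input weights lie on $\mathcal O_j$. Let $r^j$ be its residual, and $r^0=y$. Then $|r^0|>|r^1|>\dots>|r^J|>0$. If $p\le J$ and $(\gamma,\gamma')\in\mathcal P_p$, then w.h.p.\ every proper solution satisfies:
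\begin{enumerate}[(a)]
\item (rate) For $1\le j\le p$, $r(t)=r^{j-1}+o(1)$ when $T_{j-1}\ll t\ll T_j$. Also $r(t)=r^p+o(1)$ when $t\gg T_p$.
\item (condensation) For all $t\ge CT_p$, every nonzero $w_k$ lies exactly on a ray of $\mathcal O_p$, and every such ray is occupied.
\item (implicit regularization) As $t\to\infty$, $f\to f_p$ on all of $\R^2$.
\end{enumerate}
\end{theorem}

So neither the cube nor the cutoff at $t_0\approx m$ in Theorem~\ref{thm:all}(a) can be improved. These data have no bias coordinate. The last theorem is in the exact setting of~\cite{luo}.

\begin{assump}\label{ass}
The inputs are distinct, lie in $[0,1]^d$, have last coordinate $1$, and span $\R^d$. Let $\hat v$ be the top unit eigenvector of $X^\top X$, with $X\hat v>0$ by Perron--Frobenius. The vector $y^\circ$ has positive entries, its linear least-squares coefficient is a multiple of $\hat v$, and its least-squares residual has no zero entry.
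\end{assump}

Such $y^\circ\in(0,1)^n$ exist whenever $n>d$ and the inputs are in general position. For labels $y$ with linear least-squares residual $r^*$, put $\lambda=|X^\top y|$. Let $\lambda_*$ be the minimum of $y_i|x_i|$ over the vertices $x_i$ of the convex hull of the inputs. Define
\[
\gamma_c(\gamma')=\begin{cases}2,&\gamma'\le-1,\\[2pt] 1+|\gamma'|+\dfrac{2\lambda}{\lambda_*}\min\{1,1+\gamma'\},&\gamma'\ge-1.\end{cases}
\]

\begin{theorem}[the first boundary]\label{thm:first}
Under Assumption~\ref{ass}, let $y$ be close enough to $y^\circ$, and let $(\gamma,\gamma')$ be any point of the condensed regime. Then w.h.p.\ every proper solution satisfies
\[
r(t)\to r^*\quad\text{if }\gamma>\gamma_c(\gamma'),\qquad\qquad L(\infty)<\tfrac12|r^*|^2\quad\text{if }\gamma<\gamma_c(\gamma').
\]
\end{theorem}

\begin{remark}
The arXiv version of~\cite{luo} states, without proof, a proposition on $a$-lazy training. It asserts exponential decay of the loss to zero in a region containing $\{\gamma>1,\gamma'<1-\gamma\}$. By Theorem~\ref{thm:first} this fails for $\gamma>2$. Theorem~\ref{thm:all}(c) gives a corrected statement.
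\end{remark}

The proofs are in the appendix. Theorem~\ref{thm:all} rests on the fact that the residual cannot move away from a plateau without lowering the loss. This gives the slow neurons time to grow. In Theorem~\ref{thm:cascade}, condensed neurons are pinned at kinks that stay sharp forever. Each generation of rays then obeys a linear system, whose relaxation creates the next generation. In Theorem~\ref{thm:first}, for $\gamma'>-1$, the deciding neurons are those that start near the border between dying and growing.

\section{Conclusions and discussion}

The condensed regime is not a single phase. A global minimum is not always reached in it, but is reached for all data near the lower critical half-line. In the cascade, $\gamma$ determines how many generations of features are learned, however long training runs.

The results have limits. The number $N$ of levels can be huge, so the region guaranteed by Theorem~\ref{thm:all}(c) can be thin. A given sample need not have a transition on every line, and we do not exclude further transitions. We identify the learned function only for the data of Theorems~\ref{thm:cascade} and~\ref{thm:first}. For $\gamma'\ge-1$ only the first boundary is located exactly, and the behavior on the boundaries themselves is open.

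\appendix
\section{Technical lemmas}

Throughout, $(\gamma,\gamma')$ is in the condensed regime, so $m\kappa$ and $m\kappa\eps$ are polynomially small. Constants $c,C$ do not depend on $m$. We work on the events of the next lemma, for finitely many choices of $R$ and $\Omega$.

\begin{lemma}[initial parameters]\label{lem:init}
W.h.p.\ $\min_k|a_k^0|\ge1/(m\log m)$, $\max_k|w_k^0|\le\log m$, and both $\sum_k(a_k^0)^2$ and $\sum_k|w_k^0|^2$ are of order $m$. Let $1\le R=o(m)$ be deterministic, $\Omega$ a nonempty open cone, and $s=\pm1$. Then w.h.p.
\[
\sum_{k:\,|u_k^0|\ge R}\mu_k^0\le C_d\frac{m\kappa}{R^3},\qquad
\#\Big\{k:\ sa_k^0\in\big[\tfrac1{2R},\tfrac1R\big],\ w_k^0\in\Omega,\ 1\le|w_k^0|\le2\Big\}\ge c_\Omega\frac mR .
\]
\end{lemma}
\begin{proof}
The first claims are union bounds and the law of large numbers. The variable $Z=(a^0)^2\mathbf 1\{|a^0|\le|w^0|/R\}$ has $\mathbb EZ\le CR^{-3}$ and $\mathbb EZ^2\le CR^{-5}$. The count is binomial with mean of order $m/R$. In both cases, Chebyshev's inequality gives failure probability $O(R/m)$.
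\end{proof}

\begin{lemma}[basic identities]\label{lem:id}
For almost every $t$, if $w_k$ lies in the face $F$, we may take $g_k=A_F^\top r$. The quantity $a_k^2-\eps^2|w_k|^2$ is conserved, and
\[
D:=-\dot L=\kappa\sum_k\big(a_k^2|g_k|^2+\eps^2\phi_r(w_k)^2\big),\qquad |w_k(t)|\le C\big(|w_k^0|+t|a_k(t)|\big).
\]
\end{lemma}
\begin{proof}
At almost every time when $w_k\in F$, the velocity $\dot w_k$ lies in the span of $F$. The projection of $g_k$ on this span is $A_F^\top r$. This proves the first claim, since $g_k$ is immaterial when $a_k=0$. The next two follow by differentiation and $g_k\cdot w_k=\phi_r(w_k)$. In particular $|r|\le|y|+o(1)$.

If $\eps t\ge c$, the last bound follows from $|w_k|\le|w_k^0|+|a_k|/\eps$. If $\eps t<c$, then $\bar w=\sup_{[0,t]}|w_k|$ satisfies $\bar w\le|w_k^0|+Ct(|a_k(t)|+C\eps^2t\bar w)$. The last term is absorbed for small $c$.
\end{proof}

\begin{lemma}[slow training is near $\mathcal R$]\label{lem:near}
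For almost every $t\ge1$, $\operatorname{dist}(r(t),\mathcal R)\le C(tD(t))^{1/3}+Cm\kappa$.
\end{lemma}
\begin{proof}
Let $z>0$. Call a face heavy if its neurons have total mass at least $z/t$, and light otherwise. Let $V$ be the sum of the ranges of $A_F$ over heavy faces. For these faces $|A_F^\top r|^2\le tD/z$, so $|P_Vr|\le C\sqrt{tD/z}$. Neurons in heavy faces have output in $V$. By Lemma~\ref{lem:id}, the output $f_{\rm light}$ of the others has norm at most
\[
C\kappa\sum_{\rm light}\big(|w_k^0|^2+ta_k^2\big)\le C(m\kappa+z).
\]
Now use $r-(y-P_Vy)=P_Vr-(I-P_V)f_{\rm light}$ and optimize over $z$.
\end{proof}

\begin{lemma}[moving the residual costs loss]\label{lem:stick}
For each $r^*\in\R^n$ there are $c,C>0$ such that, if $|r-r^*|\le c$ on $[t_1,t_2]$, then
\[
|r(t_2)-r^*|^2\le|r(t_1)-r^*|^2+C\big(L(t_1)-L(t_2)\big)+Cm\kappa\eps .
\]
\end{lemma}
\begin{proof}
Up to an additive constant, $\frac12|r-r^*|^2=L+W$, where $W=\kappa\sum_ka_k\phi_{r^*}(w_k)$. Let $h_k$ be the odd continuous function that vanishes on $[0,\eps|w_k^0|]$, is the identity beyond $2\eps|w_k^0|$, and is affine in between. Put $\tilde W=\kappa\sum_kh_k(a_k)\phi_{r^*}(w_k)$. Conservation gives $|W-\tilde W|\le Cm\kappa\eps$, and $\eps|w_k|\le2|a_k|$ wherever $h_k'\ne0$. With $g_k^*=A_F^\top r^*$ for the face $F$ of $w_k$,
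\[
\frac{d\tilde W}{dt}=\kappa\sum_k\Big(h_ka_k\,g_k^*\cdot g_k+\eps^2h_k'\,(g_k^*\cdot w_k)(g_k\cdot w_k)\Big)\le C\kappa\sum_ka_k^2|g_k^*||g_k|.
\]
There are finitely many faces, so for small $c$ either $g_k^*=0$ or $|g_k^*|\le2|g_k|$. The right side is therefore at most $CD$.
\end{proof}

\begin{lemma}[growing neurons keep growing]\label{lem:trap}
Let $r^*\in\R^n$ and $s=\pm1$, and let $\zeta>0$ differ from all the numbers $|A_F^\top r^*|$. There is $c>0$ with the following property. Suppose that $|r-r^*|\le c$ on $[t_1,t_2]$, and that $sa_k>0$ and $s\phi_{r^*}(w_k)>\zeta|w_k|$ at $t_1$. Then $D\ge\mu_k(t_1)\zeta^2/4$ almost everywhere on $[t_1,t_2]$. These bounds add over neurons.
\end{lemma}
\begin{proof}
Let $\hat w=w_k/|w_k|$, and let $\Pi$ project on $\hat w^\perp$. While $sa_k>0$,
\[
\frac{d}{dt}s\phi_{r^*}(\hat w)=\frac{|a_k|}{|w_k|}\,\Pi g_k^*\cdot\Pi g_k,\qquad |\Pi g_k^*|^2=|g_k^*|^2-\phi_{r^*}(\hat w)^2 .
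\]
The last quantity is bounded below when $s\phi_{r^*}(\hat w)$ is near $\zeta$. For small $c$ the derivative is positive there, so $s\phi_{r^*}(\hat w)$ stays above $\zeta$. Hence $s\phi_r(\hat w)\ge\zeta/2$. It follows that $|a_k|$ and $|w_k|$ increase, and $|g_k|\ge\zeta/2$.
\end{proof}

\begin{lemma}[long-time behavior]\label{lem:long}
$L(\infty)$ is a level. If $\gamma'<-1$, the parameters converge and $D\ge m^{-\gamma-2-o(1)}(L-\lfloor L\rfloor)$, where $\lfloor L\rfloor$ is the largest level not exceeding $L$.
\end{lemma}
\begin{proof}
Fix $m$. Take times tending to infinity along which $D\to0$, and mass thresholds $z\to0$ with $D/z\to0$. Split the faces at mass $z$ as in Lemma~\ref{lem:near}. In light faces $a_k\to0$, and $w_k$ is bounded by conservation. So $\operatorname{dist}(r,\mathcal R)\to0$ along these times.

If $\gamma'<-1$, conservation gives $\mu_k\ge\mu_k^0/2\ge m^{-\gamma-2-o(1)}$. Let $V$ be the sum of the ranges over all occupied faces. Then $L-\frac12|P_Vr|^2$ is a level, and $D\ge c\min_k\mu_k\,|P_Vr|^2$. This is the stated inequality. Thus $L-L(\infty)$ eventually decays exponentially. So $\int\sqrt D\,dt<\infty$, and the trajectory has finite length.
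\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

(a) Let $r^*\in\mathcal R$ have level $\ell_j>\ell_N$. Then $\phi_{r^*}\not\equiv0$, since otherwise $r^*$ would be orthogonal to every feature, hence optimal. Choose $s$, $\zeta$ as in Lemma~\ref{lem:trap} so that the open cone $\Omega=\{s\phi_{r^*}(w)>2\zeta|w|\}$ is nonempty.

Consider the neurons counted in Lemma~\ref{lem:init}, with $R=C_1t_0$. On $[0,2t_0]$, each $w_k$ moves by at most $C/C_1$, and each $a_k$ by at most $C\eps^2t_0=o(1/R)$. For large $C_1$, these neurons satisfy $sa_k>0$ and $s\phi_{r^*}(w_k)>\zeta|w_k|$ throughout $[0,2t_0]$. Their total mass is at least $c_1m\kappa t_0^{-3}$. We make this choice for each of the finitely many $r^*$.

Suppose that $L(t_0)\le\ell_j+c$ and $L(t_2)\ge\ell_j-c$ for some $t_2\ge2t_0$. Some $t_1\in[t_0,2t_0]$ has $t_1D(t_1)\le4c$. By Lemma~\ref{lem:near}, $r(t_1)$ is within $Cc^{1/3}$ of some $r^*\in\mathcal R$, whose level is $\ell_j$ if $c$ is small. By Lemma~\ref{lem:stick} and continuity, $r$ stays within $Cc^{1/3}$ of $r^*$ until $t_2$. For small $c$, Lemma~\ref{lem:trap} gives
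\[
2c\ge L(t_1)-L(t_2)\ge\tfrac14c_1\zeta^2\,m\kappa\,t_0^{-3}\,(t_2-2t_0).
\]
Hence $t_2<Ct_0^3/(m\kappa)$.

(b) We have $L(T_0)\le\ell_0+c$. Suppose that $L(CT_{j-1})\le\ell_{j-1}+c$ and $\nu_{j-1}<\min\{1,-\gamma'\}$. By (a), $L(C'T_j)<\ell_{j-1}-c$. For any $K>1$, some $t\in[C'T_j,KC'T_j]$ has $tD(t)\le\ell_0/\log K$. For large $K$, Lemma~\ref{lem:near} puts $L(t)$ within $c$ of a level, which must be at most $\ell_j$. So $L(KC'T_j)\le\ell_j+c$, and the induction continues. Lemma~\ref{lem:long} gives $L(\infty)\le\ell_j$.

(c) Apply (b) with $j=N$, and then Lemma~\ref{lem:long}. \qed

\section{Proof of Theorem~\ref{thm:cascade}}

\subsection{The sample}

Write $e(\theta)=(\cos\theta,\sin\theta)$ and $\phi_r(\theta)=\phi_r(e(\theta))$. We define signed \emph{knots} in $\R/\pi\mathbb Z$. Let $\Theta_0=\emptyset$ and $\Theta_1=\{0,\pi/2\}$, with signs $s(0)=1$ and $s(\pi/2)=-1$. For $2\le j\le J+1$ let
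\[
\Theta_j=\Theta_{j-1}+\{-\xi_j,0,\xi_j\},\qquad s(\vt\pm\xi_j)=-s(\vt),
\]
where $\xi_j$ is less than a quarter of the shortest gap of $\Theta_{j-1}$. Signs alternate along each $\Theta_j$. Knots in $\Theta_j\setminus\Theta_{j-1}$ have \emph{generation} $j$. Each knot carries two opposite rays, of angles $\vt$ and $\vt+\pi$. Let $\mathcal O_j$ consist of the rays of $\Theta_j$.

The parameters are chosen in the following order. Let $Q_1=5$. Step 4 below produces a number $Q_j\ge1$ from $\Theta_{j-1}$ and $Q_{j-1}$. We then take $\xi_j$ so small that
\begin{equation}\label{eq:xi}
32Q_j^2\sin\xi_j\le\sin(q-\xi_j)\qquad\text{for every gap length $q$ of }\Theta_{j-1}.
\end{equation}
When all knots are fixed, we take $\delta$ small, then $\omega$ small, then $\delta_1$ large. We set $\delta_j=\delta^j$ for $j\ge2$.

In this section $c_j,C_j$ depend only on $\Theta_j$ and $Q_j$. The constants $c,C$, and those in $O(\delta)$ and $O(\omega)$, depend only on the knots and the $Q_j$. Estimates as $m\to\infty$ may depend on all parameters. Functions of $\theta$ are measured in the norm $\|\phi\|=\sup|\phi|+\sup|\phi'|$.

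A knot $\vt$ of generation $l$ gives the two inputs $\pm\sqrt{\omega^l/2}\;e(\vt+\pi/2)$. We identify a $\pi$-periodic function $E$ with the vector in $\R^n$ equal to $\sqrt{\omega^l/2}\,E(\vt)$ at both inputs. Such vectors are called \emph{even}; they are orthogonal to the range of $X$. With $G_\vt(\theta)=\frac12|\sin(\theta-\vt)|$,
\[
\langle E,E'\rangle=\sum_\vt\omega^{l(\vt)}E(\vt)E'(\vt),\qquad \phi_E(\theta)=\langle E,G_\theta\rangle .
\]
The feature vector of the ray $\vt$ is $\sigma_\vt=G_\vt+\frac12Xe(\vt)$.

Let $\cS_j$ be the span of the $G_\vt$, $\vt\in\Theta_j$. For $j\ge1$ it consists of the continuous $\pi$-periodic functions with $E''+E=0$ on each gap of $\Theta_j$. It has a basis of hat functions $H^j_\vt$, equal to $1$ at $\vt$ and $0$ at the other knots of $\Theta_j$. The features of $\mathcal O_j$ span $V_j=\cS_j\oplus\operatorname{range}X$, and we put $V_0=0$. An NN with input weights on $\mathcal O_j$ is determined by its values on the sample.

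Define $Z_j\in\cS_j$ by requiring $\phi_{Z_j}=0$ on $\Theta_{j-1}$, and $\phi_{Z_j}(\vt)=s(\vt)$ at knots of generation $j$. Then $Z_j\perp V_{j-1}$. The labels are
\[
y=\sum_{j=1}^{J+1}\delta_jZ_j,\qquad\text{so that}\qquad r^j=\sum_{l>j}\delta_lZ_l .
\]
Hence $|r^0|>\dots>|r^J|>0$ and $\ell_N=0$.

Call $\phi$ \emph{$j$-monotone with margin $c$} if, on every gap of $\Theta_j$, it rises from the negative to the positive knot with slope at least $c$. Consider a combination $\sum s(\vt)b_\vt H^j_\vt$ over generation $j$. It is $j$-monotone with margin $0$ if all $b_\vt\ge0$, and with margin $c_j\min b_\vt$ if all are positive. Indeed, on a gap $(0,q)$ with end values $b$ and $-b'$, its slope is $-(b\cos(q-\theta)+b'\cos\theta)/\sin q$. For $j\ge2$ we have $q<\pi/2$, and at least one end has generation $j$. For $j=1$ both ends do. Let $W_j$ be this combination with all $b_\vt=1$.

\begin{lemma}[shapes]\label{lem:shape}
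(i) For $E\in\cS_j$, $\ \phi_E=\sum_{\vt\in\Theta_j}\phi_E(\vt)H^j_\vt+O(\omega)\max_{\Theta_j}|\phi_E|$. In particular
\begin{equation}\label{eq:plateau}
\phi_{Z_j}=W_j+O(\omega),\qquad \phi_{r^{j-1}}=\delta_j\big(W_j+O(\delta)\big).
\end{equation}
(ii) Let $j\ge2$ and $P=I-P_{V_{j-1}}$. Let $\vt$ have generation $j$ and lie in the gap $(\vt_-,\vt_+)$ of $\Theta_{j-1}$, of length $q$. Then $PG_\vt-\tilde G_\vt\in\cS_{j-1}$ is $O(\omega)$, where
\begin{equation}\label{eq:green}
\tilde G_\vt=G_\vt-\frac{\sin(\vt_+-\vt)}{\sin q}G_{\vt_-}-\frac{\sin(\vt-\vt_-)}{\sin q}G_{\vt_+}.
\end{equation}
The matrix $K_{\vt\vt'}=\omega^{-j}s(\vt)s(\vt')\langle PG_\vt,PG_{\vt'}\rangle$ equals $\Gamma^2+O(\omega)$. Here $\Gamma$ is block diagonal, with one block for each gap:
\[
\frac{\sin\xi_j}{\sin q}\begin{pmatrix}\sin(q-\xi_j)&-\sin\xi_j\\-\sin\xi_j&\sin(q-\xi_j)\end{pmatrix}.
\]
\end{lemma}
\begin{proof}
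(i) We have $\phi_E=\sum_\vt\omega^{l(\vt)}E(\vt)G_\vt$ and $\sup|E|\le C\max_{\Theta_j}|E|$. So the coefficients outside $\Theta_j$ are at most $C\omega$ times the largest coefficient inside. The part inside belongs to $\cS_j$, on which all norms are equivalent.

(ii) The function $\tilde G_\vt$ vanishes outside the gap. Inside, it equals
\[
-\sin(\min\{\theta,\vt\}-\vt_-)\,\sin(\vt_+-\max\{\theta,\vt\})/\sin q .
\]
Its projection $E$ on $\cS_{j-1}$ satisfies $c\omega^{j-1}\|E\|^2\le\langle E,E\rangle=\langle E,\tilde G_\vt\rangle\le C\omega^j\|E\|$. So $\|E\|\le C\omega$ and $\langle E,E\rangle\le C\omega^{j+1}$. Finally, in $\langle\tilde G_\vt,\tilde G_{\vt'}\rangle$ the knots of generation $j$ give the entries of $\omega^j\Gamma^2$, up to the signs $s(\vt)s(\vt')$. Later knots give $O(\omega^{j+1})$.
\end{proof}

\subsection{Motion of one neuron}

Fix $(\gamma,\gamma')\in\mathcal P_p$, so that $\nu_{p-1}<1<\nu_p<-\gamma'$. Then $\eps\max_k|u_k^0|\to0$. By conservation, $s_k=\operatorname{sign}a_k$ and $\mu_k(1-\eps^2|u_k|^2)$ are constant. Moreover $\dot u_k=s_k(I-\eps^2u_ku_k^\top)g_k$, so $|\dot u_k|\le\|\phi_r\|$. The angle $\theta_k$ and the radius $\rho_k=\eps^{-1}\operatorname{artanh}(\eps|u_k|)$ obey
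\begin{equation}\label{eq:polar}
|u_k|\dot\theta_k\in s_k\partial\phi_r(\theta_k),\qquad \dot\rho_k=s_k\phi_r(\theta_k).
\end{equation}
Below we always have $|u_k|=O(T_p\log m)=o(1/\eps)$. Therefore $\mu_k=(1+o(1))\mu_k^0$ and $\rho_k=(1+o(1))|u_k|$, uniformly. From now on, mass means $\mu_k^0$.

A neuron is \emph{settled on $\mathcal O_j$} if it lies on a ray of $\mathcal O_j$ with sign $s_k$, or at the origin. A ray $\vt$ is a \emph{trap} if $s(\vt)\phi_r$ has positive left and negative right derivative there. By~\eqref{eq:polar} and (P1), a neuron settled on a trap stays on that closed ray.

\begin{lemma}[settling]\label{lem:sweep}
Suppose that, on a time interval of length $\tau$, $\phi_r$ is $j$-monotone with margin $c\eta$ and $\|\phi_r\|\le C\eta$. A neuron in a gap then moves monotonically toward the end with its own sign, and does not hit the origin on the way. It is settled at the end of the interval if $|u_k|\le c'\eta\tau$ at the start. Here $c'$ depends only on $c,C$.
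\end{lemma}
\begin{proof}
By (P2), the neuron does not rest on a ray of the opposite sign. In a gap, $|d\log|u_k|/d\theta_k|\le C/c$ and $|\dot\theta_k|\ge c\eta/|u_k|$. If it does not settle, its angle changes by at least $\int_0^\tau c\,(c'\tau+Ct)^{-1}dt$. This exceeds $\pi/2$ for small $c'$.
\end{proof}

\subsection{Induction over generations}

Put $\Lambda_0=\tau_0=1$ and
\[
\cM_j=\frac{m\kappa}{\Lambda_{j-1}^3},\qquad \tau_j=\frac1{\omega^j\cM_j},\qquad \Lambda_j=\delta_j\tau_j,\qquad B_j=\frac{\delta_j}{\omega^j},\qquad t_j=\tau_j\log m .
\]
The first four are the mass, time, distance and amplitude scales of generation $j$. Note that $\tau_j/T_j$ does not depend on $m$. For $1\le j\le p$ we prove the following statement $(I_j)$ about the state at time $t_{j-1}$.
\begin{enumerate}[(a)]
\item $r=r^{j-1}+o(1)$ and $\sum_k\mu_k|u_k|=O(1)$.
\item The neurons not settled on $\mathcal O_j$ have mass $O(\cM_j/\log^3m)$.
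\item An open ray $\vt$ of generation $l\le j$ carries settled mass $M_\vt\in[\cM_l/Q_l,\,Q_l\cM_l]$. If $l=1$, then $M_\vt=(\frac14+o(1))m\kappa$.
\item If $l<j$, all but a fraction $o(1)$ of this mass has $M_\vt\rho_k\ge d_\vt$. Here $d_\vt=cB_1$ for $l=1$, and $d_\vt=cB_{j-1}$ for $l\ge2$.
\end{enumerate}

On $[0,t_0]$ we have $\sum\mu_k|u_k|=o(1)$, so $\phi_r$ is $1$-monotone by~\eqref{eq:plateau}. A ray of $\mathcal O_1$ attracts the neurons of its sign in a half-plane. Lemmas~\ref{lem:sweep} and~\ref{lem:init} and the law of large numbers give $(I_1)$.

Now assume $(I_j)$, and write $\bar t=(t-t_{j-1})/\tau_j$.

\medskip\noindent\emph{Step 1: reduction to a linear system.} For each ray of $\mathcal O_j$ put
\[
\chi_\vt(t)=M_\vt\,s(\vt)\int_{t_{j-1}}^t\phi_{r(t')}(\vt)\,dt'.
\]
We work on the maximal initial part of $[t_{j-1},t_j]$ on which the following hold.
\begin{enumerate}[(B1)]
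\item All rays of $\mathcal O_j$ are traps.
\item $|\chi_\vt|\le K_0$, a large constant independent of $m$.
\item $\chi_\vt\ge0$ in generation $j$, and $\chi_\vt\ge-d_\vt/2$ in earlier generations.
\end{enumerate}

A neuron counted in $M_\vt$ changes its radius by $\chi_\vt/M_\vt$, unless it dies. Only the exceptional neurons in (d) can die, and by (B2) they alter the output by $o(1)$. The neurons in (b) have output $O(m\kappa+t_j\cM_j/\log^3m)=o(1)$. Hence
\begin{equation}\label{eq:tilde}
r=\tilde r+o(1),\qquad \tilde r:=r^{j-1}-\sum_{\text{rays}}s(\vt)\chi_\vt\sigma_\vt .
\end{equation}
Also $d\tilde r/dt=-\mathbf Kr$, with the constant positive semidefinite matrix $\mathbf K=\sum M_\vt\sigma_\vt\sigma_\vt^\top$. Variation of constants in an eigenbasis of $\mathbf K$ gives $r=\bar r+o(1)$ uniformly in time, where $\bar r=e^{-(t-t_{j-1})\mathbf K}r^{j-1}$.

Let $j=1$. Generations are invariant under a shift by $\pi/2$, so $Z_1=(G_0-G_{\pi/2})/(\omega/4+O(\omega^2))$. This is an eigenvector of $\sum\sigma_\vt\sigma_\vt^\top$, and the four $\sigma_\vt$ are independent. By (c), with $h=\frac18+O(\omega)$,
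\begin{equation}\label{eq:one}
r=r^1+\delta_1e^{-h\bar t}Z_1+o(1),\qquad \chi_\vt=(2+O(\omega))B_1(1-e^{-h\bar t})+o(1).
\end{equation}

Let $j\ge2$, and let $\mathbf K_j$ be the part of $\mathbf K$ from generation $j$. The rest of $\mathbf K$ has range $V_{j-1}$, and is bounded below there by a multiple of $\cM_{j-1}$. Thus $(I-P)\bar r=O(\cM_j/\cM_{j-1})=o(1)$. So $P\bar r$ has velocity $-P\mathbf K_jP\bar r+o(\cM_j)$. It moves in $r^j+PV_j$, and $P\mathbf K_jP$ is bounded below on $PV_j$ by a multiple of $\cM_j$. The error therefore has effect $o(1)$, uniformly in time. Since $P\sigma_\vt=PG_\vt$, we obtain
\begin{equation}\label{eq:red}
r=r^{j-1}-B_j\sum s(\vt)z_\vt(\bar t)\,PG_\vt+o(1),\qquad z'=\bar Mb,\quad b=\mathbf 1-Kz,\quad z(0)=0 .
\end{equation}
The sum is over knots of generation $j$, and $\bar M$ is diagonal with entries $(M_\vt+M_{\vt+\pi})/\cM_j$. The main term has $s(\vt)\phi(\vt)=\delta_jb_\vt$ at these knots and $\phi=0$ on $\Theta_{j-1}$. It tends to $r^j$ exponentially in $\bar t$.

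\medskip\noindent\emph{Step 2: the linear system for $j\ge2$.} Replacing $K$ by $\Gamma^2$ changes $z$ and $b$ by $O(\omega)$ uniformly in time, because the system is exponentially stable. From here on, $z$ and $b$ denote the solution with $\Gamma^2$.

Put $Q=2Q_j$, so that the entries of $\bar M$ lie in $[1/Q,Q]$. By~\eqref{eq:xi}, a block of $\Gamma^2$ has diagonal entries $h$ and off-diagonal entries $-h'$, with $0<h'\le h/2$. The system $b'=-\Gamma^2\bar Mb$ is cooperative, so $b_i\ge e^{-h\bar M_i\bar t}>0$. From $b\ge0$ we get $z_i\le2/h$, and then $b_i\le2$. Integrating gives
\[
\tfrac12\min\{\bar t/Q,\,1/h\}\le z_i\le2\min\{Q\bar t,\,1/h\}.
\]
So the two entries of $z$ in a block have ratio at most $4Q^2$.

Let $\vt_-$ be an end of the gap, and let $z_1$ belong to the adjacent new knot. By~\eqref{eq:green} and~\eqref{eq:xi}, this block contributes
\begin{equation}\label{eq:old}
\frac{\sin(q-\xi_j)z_1-\sin\xi_j\,z_2}{\sin q}\ge\frac{z_1}4
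\end{equation}
to the coefficient of $s(\vt_-)G_{\vt_-}$ in $\sum s(\vt)z_\vt\tilde G_\vt$. In words, new rays make old rays grow. Also, by Lemma~\ref{lem:shape},
\begin{equation}\label{eq:phi}
\phi_r=\delta_j\sum s(\vt)b_\vt H^j_\vt+\delta_{j+1}\big(W_{j+1}+O(\delta)\big)+o(1),\qquad 0<b_\vt\le C_je^{-c_j\bar t}.
\end{equation}
For $j=1$, \eqref{eq:one} gives the same formula with first term $\delta_1e^{-h\bar t}\phi_{Z_1}$. In both cases the first term is $j$-monotone.

\medskip\noindent\emph{Step 3: (B1)--(B3) persist.} Every ray of $\mathcal O_j$ is a trap for $W_{j+1}$, and the first term of~\eqref{eq:phi} can only sharpen it. So (B1) holds with slopes at least $c\delta_{j+1}$. For $\bar t\le1$ we have $\dot\chi_\vt>0$ in generation $j$. For $j=1$, the rest follows from~\eqref{eq:one}.

Let $j\ge2$. Compare the even parts of~\eqref{eq:tilde} and~\eqref{eq:red}, and use~\eqref{eq:old}. Every knot of $\Theta_j$ satisfies
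\begin{equation}\label{eq:chi}
-C\omega B_j\le\chi_\vt+\chi_{\vt+\pi}\le CB_j,\qquad \chi_\vt+\chi_{\vt+\pi}\ge cB_j\quad\text{for }\bar t\ge1 .
\end{equation}
Next, $\phi_r(\vt)-\phi_r(\vt+\pi)=e(\vt)\cdot X^\top r$. So (B2) in generation $1$ gives $\int_{t_{j-1}}^tX^\top r=O(1/\cM_1)$. In generations $l\ge2$, where $M_\vt=o(\cM_1)$, this implies
\[
\chi_\vt=\frac{M_\vt}{M_\vt+M_{\vt+\pi}}(\chi_\vt+\chi_{\vt+\pi})+o(1).
\]
Thus~\eqref{eq:chi} holds for each of these rays separately. The parts of~\eqref{eq:tilde} and~\eqref{eq:red} in the range of $X$ give $\sum_{\rm rays}s(\vt)\chi_\vt e(\vt)=o(1)$. Hence $|\chi_\vt|\le CB_j$ in generation $1$ too.

This improves (B2). It also improves (B3): for $j\ge3$ we have $\omega B_j=\delta B_{j-1}$, and $B_j/B_1$ is small because $\delta_1$ is chosen last. All the estimates therefore hold on the whole of $[t_{j-1},t_j]$.

\medskip\noindent\emph{Step 4: the next generation.} For $\bar t\le1$, $\phi_r$ is $j$-monotone with margin $c_j\delta_j$, and $\|\phi_r\|\le C_j\delta_j$. Before $t_{j-1}$, every $u_k$ moved by $o(\Lambda_j)$. By Lemma~\ref{lem:sweep},
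\begin{equation}\label{eq:settled}
\text{every neuron with }|u_k^0|\le c_j\Lambda_j\text{ is settled on $\mathcal O_j$ for }\bar t\ge1 .
\end{equation}

Suppose that $j<p$, so that $t_j=o(m)$. By~\eqref{eq:phi}, from $\bar t_*=C\log(\delta_j/\delta_{j+1})$ on, $\phi_r$ is $(j+1)$-monotone with margin $c\delta_{j+1}$. Moreover $s(\vt)\phi_r(\vt)>0$ in generation $j+1$. Up to $\bar t_*$, every $u_k$ has moved by at most
\[
C_j\Lambda_j+C\delta_{j+1}\tau_j\bar t_*\le(C_j+1)\Lambda_j .
\]

Take a neuron that starts in the middle third of a sector of $\mathcal O_j$, with $|u_k^0|\ge C_j'\Lambda_j$ for a large $C_j'$. At $\bar t_*$ it is in the middle half, hence between the two new rays of that sector. It then heads for the one with its own sign, and grows there.

By Lemmas~\ref{lem:sweep} and~\ref{lem:init}, the mass not settled on $\mathcal O_{j+1}$ at $t_j$ is $O(m\kappa t_j^{-3})$. This is $(I_{j+1})$(b). By the count in Lemma~\ref{lem:init}, each new ray therefore receives mass at least $c_j\cM_{j+1}$. By~\eqref{eq:settled}, it receives at most $C_j\cM_{j+1}$. These bounds, with a factor $2$ to spare, define $Q_{j+1}$. It does not depend on $\xi_{j+1}$ or on any later parameter.

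The old rays gain or lose only a fraction $o(1)$ of their mass, so (c) holds. Part (a) follows from Step 1. Part (d) follows from~\eqref{eq:chi} in generations $l\ge2$, and from~\eqref{eq:one} and (B3) in generation $1$. This proves $(I_{j+1})$.

\medskip\noindent\emph{Step 5: the last generation.} Let $j=p$. Since $\nu_p>1$ and $\max_k|u_k^0|\le m\log^2m$, statement~\eqref{eq:settled} covers every neuron. After they settle, the neurons in (b) change their radii by $O(1/\cM_p)$ as long as (B1) and (B2) hold. Their output therefore remains $o(1)$. This estimate and the bound on $|u_k|$ were the only uses of $t\le t_p$. So Steps 1--3 hold on $[t_{p-1},\infty)$.

This proves part (b) of the theorem. Part (a) follows from~\eqref{eq:one} and~\eqref{eq:red}. Finally, once all neurons are settled, $r-r^p\in V_p$, and every ray of $\mathcal O_p$ carries mass at least $M_\vt/2$. Hence $D$ is at least a positive multiple of $|r-r^p|^2=2L-|r^p|^2$. So $r\to r^p$, and $f\to f_p$. \qed

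\section{Proof of Theorem~\ref{thm:first}}

In this section we multiply time by $\eps$ and put $b_k=a_k/\eps$. Then
\[
\dot b_k=\phi_r(w_k),\qquad \dot w_k=b_kg_k,\qquad f(x)=\kappa\eps\sum_kb_k\sigma(w_k\cdot x),\qquad b_k^0\sim N(0,\kappa'^2),
\]
and $b_k^2-|w_k|^2$ is conserved. Put
\[
T=\frac{(\gamma-1-|\gamma'|)_+}{2\lambda}\log m,\qquad \bar\nu=\min\{1,1+\gamma'\}.
\]
In Steps 1 and 2, constants are uniform for $y$ near $y^\circ$.

\medskip\noindent\emph{Step 1: small output.} Let $t_1$ be the first time at which $\mathcal A=\kappa\eps\sum|b_k||w_k|$ equals $1/\log m$. Until then $r=y+o(1)$. Since $x_i\cdot x_l\ge1$, an alive neuron has $g_k\cdot x_l\ge c$ for all $l$, and $|g_k|\le\lambda+o(1)$.

Thus $b_k$ increases. While $b_k<0$, $|w_k|$ decreases. Once $b_k>0$, $|w_k|$ increases, and the neuron is active on all inputs after moving a distance $C|w_k^0|$. From then on $g_k=X^\top y+o(1)$.

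Let $\Xi=m\kappa(\kappa'+1/\kappa')=m^{1-\gamma+|\gamma'|+o(1)}$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:amp}
\mathcal A\le C\Xi e^{2(\lambda+o(1))t},\qquad\text{and}\qquad \mathcal A\le C\big(m\kappa+m\kappa\eps+t/(\eps T_1)\big)\ \text{ for }t\le1 .
\end{equation}
A fixed fraction of the neurons has $b_k^0\ge\kappa'$ and $w_k^0\cdot x_i\ge1$ for all $i$. They give $\mathcal A\ge ct/(\eps T_1)$, and $\mathcal A\ge c\,\Xi e^{2(\lambda-o(1))t}$ for $t\ge1$. With $\tau=\min\{1,t_1\}$, it follows that
\begin{equation}\label{eq:t1}
t_1=T+o(\log m),\qquad t_1\le\eps T_1,\qquad \tau\ge m^{-o(1)}\min\{1,\eps T_1\}.
\end{equation}

Every neuron alive at $t_1$ satisfies
\begin{equation}\label{eq:b}
|b_k(t_1)|\le C\bar w/\tau,\qquad \bar w=\max\{|w_k^0|,|w_k(t_1)|\}.
\end{equation}
Indeed, on $[t_1-\tau,t_1]$, $b_k$ varies by at most $C\bar w$. Meanwhile $\phi_y(w_k)\in[0,C\bar w]$ moves in the direction of the sign of $b_k$, at speed at least $c|b_k|$.

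Call an alive neuron \emph{large} if $|w_k(t_1)|\ge\log^2m$, and \emph{small} otherwise. A large neuron points within $o(1)$ of the direction of $X^\top y$. Its ratio $\varrho_k=|w_k|/b_k$ is of order $\tau$, by~\eqref{eq:b}, conservation, and $|w_k|\le|w_k^0|+Ct_1b_k$. By~\eqref{eq:b} and Gr\"onwall's inequality, small neurons keep $|w_k|\le m^{o(1)}$ as long as
\begin{equation}\label{eq:window}
t-t_1\le\tau m^{o(1)}\quad\text{and}\quad t-t_1=o(\log m).
\end{equation}
Since $|b_k|\le|b_k^0|+|w_k|$, the share of small and dead neurons in $\mathcal A$ is then polynomially small.

\medskip\noindent\emph{Step 2: the linear regression is approached.} Let $v^*$ be the least-squares coefficient. Summing over large neurons, put $v=\kappa\eps\sum b_kw_k$ and $B=\kappa\eps\sum b_k^2$. While these neurons are active on all inputs and~\eqref{eq:window} holds, they share $g_k=g$, and
\[
g=X^\top X(v^*-v)+o(1),\qquad \dot v=\kappa\eps\sum(b_k^2I+w_kw_k^\top)g,\qquad \dot\varrho_k=(1-\varrho_k^2)\,g\cdot\frac{w_k}{|w_k|}.
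\]
The term $o(1)$ is absent if there are no small neurons. Split vectors along $\hat v$ and $\hat v^\perp$. Fix a small $\delta>0$. Let $\alpha_0$, chosen afterwards, bound the angles of $v^*$ and $X^\top y$ with $\hat v$.

Let $\alpha(t)$ be the maximum of $\alpha_0$ and the angles between $g$ and $\hat v$ on $[t_1,t]$. While $\alpha$ is small, each large $w_k$ is within angle $2\alpha$ of $\hat v$, hence active on all inputs. Moreover
\[
\varrho_k\asymp U:=\min\Big\{1,\ \tau+\int_{t_1}^t|g|\Big\},\qquad v_\parallel\asymp BU,
\]
with constants independent of $\delta$. As long as $v_\parallel\le(1-\delta)v^*_\parallel$, we have $g_\parallel\ge c\delta$. Therefore
\[
\dot v_\parallel\ge c\delta B,\qquad |\dot v_\perp|\le CB\alpha,\qquad \alpha(t)\le C_\delta\big(\alpha_0+\sup_{[t_1,t]}|v_\perp|\big).
\]
Gr\"onwall's inequality in the variable $v_\parallel$ gives $\alpha\le C_\delta\alpha_0$, which is small as required. Also $\frac d{dt}\log v_\parallel\ge c\delta/U\ge c\delta\max\{1,1/t\}$, and $v_\parallel(t_1)\asymp1/\log m$. So $v_\parallel$ reaches $(1-\delta)v_\parallel^*$ at a time $t_2$ with $t_2-t_1=O(\log\log m)$ and $t_2/t_1\le(\log m)^{O(1)}$. This is within~\eqref{eq:window}, and $|g(t_2)|\le C\delta$.

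After $t_2$, as long as all large $b_k$ and $w_k$ have changed by a small relative amount,
\[
|g(t)|\le C\delta e^{-cB(t_2)(t-t_2)}+o(1).
\]
Since $1/B(t_2)\asymp U(t_2)$, the first term has integral at most $C\delta U(t_2)$. The relative speeds of $w_k$ and $b_k$ are at most $|g|/\varrho_k$ and $\varrho_k|g|$. So the relative changes are at most $C\delta$, and the estimate persists for any fixed multiple of $1/B(t_2)$. This gives two conclusions.
\begin{enumerate}[(i)]
\item If there are no small neurons, the estimate persists forever, and $r\to r^*$.
\item In all cases, for each fixed $\delta'>0$, we have $|r(t_3)-r^*|\le\delta'$ at a time $t_3$ with $t_3-t_1=o(\log m)$ and $t_3\le t_1(\log m)^{O(1)}$.
\end{enumerate}

\medskip\noindent\emph{Step 3: if $\gamma>\gamma_c$, there are no small neurons.} For $\gamma'<-1$, conservation gives $|b_k|\ge\kappa'm^{-1-o(1)}$. By~\eqref{eq:t1}, $\tau|b_k|\ge m^{-1-o(1)}\min\{\kappa',T_1\}$. This is polynomially large, since $\gamma>2$. So~\eqref{eq:b} excludes small neurons.

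Let $\gamma'\ge-1$. Then $\lambda_*T\ge(\bar\nu+\eta)\log m$ for some $\eta>0$. The function $\phi_y$ is convex, so its subgradient descent flow $\Psi_s$ is nonexpansive. Along this flow, $\phi_y$ falls at a rate in $[\lambda_*^2,\lambda^2]$ until it vanishes, because an alive neuron is active on some vertex. Hence
\[
h(w):=\big(|w|^2-|\Psi_\infty w|^2\big)^{1/2}=\Big(2\int_0^\infty\phi_y(\Psi_sw)\,ds\Big)^{1/2}\asymp\phi_y(w).
\]

For an initially alive neuron, put $\zeta=\big||b^0|-h(w^0)\big|$ and $H=|b^0|+h(w^0)$. The probability of being alive with $\zeta\le x$ is at most $Cx/\kappa'$, by the density of $b^0$. For small $x$ it is also at most $Cx\log(1/x)$. To see this, write $h(w^0)=|w^0|h(w^0/|w^0|)$. The first factor has a bounded density, and the second lies in $(0,s]$ with probability at most $Cs$. So w.h.p.\ every initially alive neuron has $\zeta\ge m^{-\bar\nu-o(1)}$.

Consider a neuron that is alive at $t_1$. On $[0,T/2]$, \eqref{eq:amp} gives $|r-y|\le m^{-\bar\nu-\eta+o(1)}$. While $b<0$, use the time $s=\int|b|\,dt$, which is at most $Ch(w^0)$. Monotonicity of $\partial\phi_y$ gives $|w-\Psi_sw^0|\le Cs\sup|r-y|$. So the quantity
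\[
b^2-h(w)^2=b^2-|w|^2+|\Psi_\infty w|^2,
\]
whose initial modulus is $\zeta H$, changes by $o(\zeta H)$. Thus $b^2+\phi_y(w)^2\ge c\zeta H$. This bound remains true once $b\ge0$, since both terms then increase.

The product $Y=b\,\phi_y(w)$ satisfies
\[
\dot Y\ge(1-o(1))\big(\phi_y(w)^2+\lambda_*^2b^2\big)\ge(2\lambda_*-o(1))|Y|\quad\text{on }[0,t_1],
\]
and $\dot Y\ge c\zeta H$ on $[0,T/2]$. Since $|Y(0)|\le CHh(w^0)$, we have $Y\ge\zeta H$ by the time
\[
\frac1{2\lambda_*}\log_+\frac{h(w^0)}{\zeta}+o(\log m)<\frac T2 .
\]
After a further time $\frac1{2\lambda_*}\log_+\frac1{\zeta H}+o(\log m)$, we have $Y\ge\log^5m$. Since $H\ge\max\{h(w^0),\zeta\}$, the total time is at most $(\bar\nu/\lambda_*+o(1))\log m<t_1$. A small neuron would have $Y(t_1)\le C\log^4m$ by~\eqref{eq:b}. So there is none, and (i) applies.

\medskip\noindent\emph{Step 4: if $\gamma<\gamma_c$, the plateau is left.} Note that $r^*\in\mathcal R$. Also $\phi_{r^*}\not\equiv0$, because $r_i^*\ne0$ at a vertex. If $\gamma'\le-1$, then $\gamma<2$. In the time of~\eqref{eq:flow}, $t_3$ is at most $T_1(\log m)^{O(1)}=o(\min\{m,\kappa'\})$. So Theorem~\ref{thm:all}(a) applies.

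Let $\gamma'>-1$, so that $\lambda_*T\le(\bar\nu-\eta)\log m$ for some $\eta>0$. Let the vertex $x_i$ attain $\lambda_*$, and write $w=w_\perp+zx_i/|x_i|$. There are $z_0>0$ and a bounded open set of $w_\perp$ for which $w$ is active on $x_i$ alone whenever $0<z\le z_0$. W.h.p.\ some neuron starts with $w_\perp$ in this set and with
\[
-m^{-\eta/4}<b^0<0,\qquad 0<z^0+b^0<m^{-\bar\nu+\eta/2},
\]
because the expected number of such neurons is at least $m^{\eta/4-o(1)}$. Until $z=z_0$, its $w_\perp$ is fixed and, exactly,
\[
z\pm b=(z^0\pm b^0)\exp\Big(\pm|x_i|\int_0^tr_i\Big)>0 .
\]
Up to $t_3$, the quantity $|x_i|\int_0^tr_i$ lies between $-o(\log m)$ and $\lambda_*T+o(\log m)$. So $z$ and $b$ are $o(1)$ up to that time.

Suppose that $L(\infty)\ge\frac12|r^*|^2$. By (ii) and Lemma~\ref{lem:stick}, $|r-r^*|\le C\sqrt{\delta'}$ for all $t\ge t_3$. With $s=\operatorname{sign}r_i^*$, the combination $z+sb$ then grows exponentially and $z-sb$ decays. So $z$ reaches $z_0$ with $sb>0$. At that moment $s\phi_{r^*}(w)\ge c|w|$, with $c$ independent of $\delta'$ and $m$. For small $\delta'$, Lemma~\ref{lem:trap} bounds $D$ below by a positive number forever. This contradicts $L\ge0$. \qed

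\end{document}
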